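# The Limits of One-Sample Learning in Ising Models under Hard Constraints: A Crossover at Logarithmic Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an Ising model on a graph of maximum degree $\Delta$, truncated to the solutions of a $k$-SAT formula in which each variable occurs at most $d$ times. Chauhan and Panageas showed that its inverse temperature $\beta$ can be estimated from one sample when $\log d\lesssim k/\Delta^3$. We determine how far this condition can be relaxed. If $|\beta|\le B$ and $k,\Delta\to\infty$ at arbitrary relative speeds, the critical degree of the formula is
$$d_c=\exp\Big(k\,\gamma_B\big(\tfrac{\log k}{\Delta}\big)+o(k)\Big)$$
for an explicit positive function $\gamma_B$. The exponent does not decay with $\Delta$. It is constant until $\Delta$ reaches an explicit multiple of $\log k$, and it strictly increases afterwards.

Above the threshold, we construct regular ferromagnets whose temperature cannot be estimated even from exponentially many samples. Below it, maximum pseudolikelihood is $1/\sqrt n$-consistent on every signed connected graph. The main tool is a local lemma for Ising models in which large local fields are penalized.

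## 1 Introduction

One sample from an Ising model on a bounded-degree graph suffices to estimate its inverse temperature [Cha07]. Hard constraints can destroy this property. If they force the energy to take a single value, the sample carries no information about the temperature.

Chauhan and Panageas [CP25] proved that estimation survives truncation by a $k$-SAT formula of degree $d$ whenever
$$k\ \ge\ \frac{4\Delta^3(1+\log(d^2k+1))}{\log(1+e^{-2B})}.\tag{1}$$
The only obstruction they give is a formula with a unique solution, which needs $d$ of order $2^k/k$ [GKK24]. They point out that the stronger constructions for product measures [GGZ25] do not immediately carry over to a quadratic Hamiltonian. The critical value of $(\log d)/k$ was therefore only known to lie between order $\Delta^{-3}$ and $\log 2$. This raises the following question.

> *How does the degree of the interaction graph affect the number of constraints needed to hide the temperature?*

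### 1.1 Our Results

Let $G$ be a connected graph on $[n]$ with maximum degree at most $\Delta$. Let $A$ be symmetric, with $A_{ij}=\pm1/\Delta$ on the edges of $G$ and zero elsewhere. Let $S\subseteq\{\pm1\}^n$ be the solution set of a $k$-SAT formula $\Phi$ of degree at most $d$. Put
$$H(\sigma)=\tfrac12\sigma^\top A\sigma,\qquad \mu_\beta(\sigma)\propto e^{\beta H(\sigma)},\qquad \Pr\nolimits_{\beta,S}=\mu_\beta(\,\cdot\mid S).$$
The factor $\frac12$ matches the conditional probabilities used in [CP25].

Fix $B>0$. Call $(k,\Delta,d)$ *learnable* if some estimator $\hat\beta(A,\Phi,\sigma)$ converges to $\beta$ in probability as $n\to\infty$, uniformly over these instances and over $|\beta|\le B$. Let $d_c(k,\Delta)$ be the least $d$ that is not learnable.

To state the answer, let $s(x)$ be the entropy of a spin with mean $x$. Let $D(x\|y)$ be the relative entropy between spins with means $x$ and $y$. Let $m_*$ be the largest solution of $x=\tanh(Bx)$, and set
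$$F(x)=s(x)+\tfrac B2x^2,\qquad I(x)=F(m_*)-F(x),\qquad \rho_c=I(1).$$
Thus $I$ is the rate function of the Curie–Weiss magnetization. For $\rho\in[0,\infty]$, there are unique $m_*\le y\le M\le1$ with
$$I(M)=D(M\|y)=\min\{\rho,\rho_c\},\qquad\text{and we define}\qquad \gamma_B(\rho)=\log\frac2{1+y}.\tag{2}$$

**Theorem 1.1** (Informal version of Theorem 3.1). *As $\min\{k,\Delta\}\to\infty$,*
$$\frac{\log d_c(k,\Delta)}k=\gamma_B\Big(\frac{\log k}{\Delta}\Big)+o(1).$$

**Remark (The crossover).** The function $\gamma_B$ is continuous. It decreases strictly on $[0,\rho_c]$, from $\log\frac2{1+m_*}$ to $\rho_c$, and equals $\rho_c$ afterwards. So the exponent starts to grow exactly at $\Delta=(\log k)/\rho_c$, well inside the range of degrees allowed by (1). For $B=1$ the values are as follows.

| $\Delta/\log k$ | $\le5.17$ | $10$ | $100$ | $1000$ | $\infty$ |
|---|---|---|---|---|---|
| $\gamma_1$ | $0.193$ | $0.213$ | $0.326$ | $0.443$ | $0.693$ |

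**Remark (Comparison with earlier bounds).** For large $k$ and $\Delta$, condition (1) can be replaced by $\log d\le(\rho_c-\varepsilon)k$. No constant larger than $\rho_c$ works for all such degrees.

For $B\le1$ we have $m_*=0$ and $\rho_c=\log2-B/2$. Estimation then fails at $d\approx(2e^{-B/2})^k$ on graphs of slowly growing degree, exponentially below the satisfiability threshold. Once $\Delta\gg\log k$, it succeeds up to $d=2^{(1-o(1))k}$.

### 1.2 Technical Overview

The scale $\log k$ comes from comparing two costs. Clauses of width $k$ can hold the energy constant at a free-energy cost of about $1/k$ per spin. The model accepts this cost if every alternative is more expensive.

Our formula switches the energy constraint on whenever it finds enough cliques of unusually large magnetization $M$. Such cliques have density about $e^{-\Delta I(M)}$, and suppressing them costs about that much per clique. The switch therefore works when $e^{-\Delta I(M)}\gg1/k$. Counting the clauses needed to detect these cliques gives the second equation in (2).

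For the converse, we must show that no graph does better than cliques. We penalize local fields larger than $M$. If $e^{-\Delta I(M)}\ll1/k$, this changes the free energy by much less than $1/k$ per spin. We then prove that, in the penalized model, a partial assignment on a set $T$ has probability at most about $(\frac{1+y}2)^{|T|}$. Hence $S$ has large mass, and a coding argument shows that most spins of a sample can be flipped.

The bound on partial assignments is the main step. A global mean-field approximation is too crude for it, since its error grows with $n$. We instead maximize the expectation over a finite family of product test functions. Maximality controls the spins outside the support of the maximizer, so the mean-field approximation is only needed on that support. There, a rearrangement inequality gives the sharp constant.

### 1.3 Related Work

Pseudolikelihood estimation is due to Besag [Bes75]. Its one-sample analysis for Ising models was developed in [Cha07, BM18, DDDK21], and for hard-constrained models in [BR21, GKK24]. The idea of making the sufficient statistic constant with high probability appears in [GKK24].

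For product measures with log-odds $\beta$, Galanis, Goldberg and Zhang [GGZ25] prove learnability for $d\le(1+e^{-B})^k/(ek)$. They prove impossibility for $|\beta|>1$ and $d\ge k^3\big(1+e/(e^{|\beta|}-e)\big)^k$. Our cycle of implications is a variant of their gadget. Their model has no interaction graph, so the question studied here does not arise there. Learning truncated product measures from many samples is studied in [CP26].

We also use several known techniques. Adding clauses one at a time is the induction behind the Lovász Local Lemma [EL75]. Revealing random spins to justify a mean-field approximation follows [Mon08, JKR19]. Lemma 3.6 uses a weighted form of the satisfiability coding lemma [PPZ99], and Lemma 3.4 rests on Thompson's magnetization bound [Tho71].

## 2 Preliminaries

### 2.1 Notation

Logarithms are natural, and $x_+=\max\{x,0\}$. The local field at $i$ is $m_i(\sigma)=\sum_jA_{ij}\sigma_j\in[-1,1]$. We extend $H$ and $m_i$ to $[-1,1]^n$ by the same formulas. A *pattern* of size $|T|$ is an event $\{\sigma_T=\tau\}$.

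Put $b=1/(1+e^{2B})$. Under $\mu_\beta$ with $|\beta|\le B$, each value of a spin has probability in $[b,1-b]$, conditionally on any set of other spins.

Let $e_i(\sigma)=1$ if every clause containing $i$ has a true literal on another variable, and $e_i(\sigma)=0$ otherwise. For $\sigma\in S$, $e_i=1$ means that spin $i$ is *flippable*. Define
$$X(\sigma)=\#\{i:\ e_i(\sigma)=1,\ m_i(\sigma)\ne0\}.$$

### 2.2 Maximum Pseudo-Likelihood Estimation

The maximum pseudolikelihood estimator (MPLE) $\hat\beta$ minimizes over $[-B,B]$ the convex function
$$\phi(\beta;\sigma)=\sum_i e_i\big(\log(2\cosh\beta m_i)-\beta m_i\sigma_i\big).$$
It can be computed by bisection.

**Lemma 2.1.** *There is $C=C(B,k,\Delta,d)$ such that, for $|\beta|\le B$ and $t>0$,*
$$\Pr\nolimits_{\beta,S}\big[|\hat\beta-\beta|>t\big]\le \frac{C}{t^2n}+\Pr\nolimits_{\beta,S}[X<bn/4].$$

*Proof.* We have $\phi'(\beta)=\sum_ie_im_i(\tanh(\beta m_i)-\sigma_i)$. The $i$-th term is at most $2$ in absolute value and has mean zero given $\sigma_{-i}$. At most $1+\Delta+kd$ terms depend on $\sigma_i$, so $\mathbb E\,\phi'(\beta)^2\le4n(1+\Delta+kd)$.

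A nonzero $m_i$ has $|m_i|\ge1/\Delta$, so $\phi''\ge X/(\Delta\cosh B)^2$ on $[-B,B]$. Optimality of $\hat\beta$ gives $|\hat\beta-\beta|\min\phi''\le|\phi'(\beta)|$. Now apply Chebyshev's inequality. ∎

### 2.3 Auxiliary Lemmas

The even function $I$ is nonnegative and vanishes only at $\pm m_*$. Its derivative $I'(x)=\operatorname{artanh}x-Bx$ vanishes at $m_*$ and increases strictly on $[m_*,1)$. For $y=\tanh h$,
$$s(x)+D(x\|y)=\log(2\cosh h)-hx.\tag{3}$$
In particular, $x\mapsto D(x\|y)-I(x)$ is a quadratic with leading coefficient $B/2$.

**Lemma 2.2.** *For $M\in[m_*,1]$, the equation $D(M\|y)=I(M)$ has a unique solution $y(M)\in[m_*,M]$. If $M>m_*$, then $m_*<y(M)<M$. The function $y(\cdot)$ is continuous and strictly increasing.*

*Proof.* As $y$ goes from $m_*$ to $M$, $D(M\|y)$ decreases strictly from $I(M)+\frac B2(M-m_*)^2$ to $0$. This gives the first two claims. Continuity follows from uniqueness and the continuity of $D$ on $\{0\le y\le x\le1\}$.

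For $m_*<y<1$, the quadratic above is negative at $x=y$, so it has only one root larger than $y$. Hence $y(\cdot)$ is injective. As $y(m_*)=m_*$, it is increasing. ∎

We write $q(M)=(1+y(M))/2$, so that $D(1\|y(M))=\log(1/q(M))$.

**Lemma 2.3** (Griffiths inequalities [KS68, Gin70]). *Let $\langle\cdot\rangle_{K,h}$ denote expectation under the weights $\exp(\sum_{i<j}K_{ij}\sigma_i\sigma_j+\sum_ih_i\sigma_i)$, and let $\sigma^U=\prod_{i\in U}\sigma_i$. Suppose that $K,h\ge0$. Then $\langle\sigma^U\rangle\ge0$ and $\langle\sigma^U\sigma^{U'}\rangle\ge\langle\sigma^U\rangle\langle\sigma^{U'}\rangle$. If moreover $|K'_{ij}|\le K_{ij}$ for all $i,j$, then $|\langle\sigma^U\rangle_{K',h}|\le\langle\sigma^U\rangle_{K,h}$.*

## 3 The Threshold for Truncated Ising Models

**Assumption 1.**

- $G$ is connected, with $n\ge k$ vertices and maximum degree at most $\Delta$, and $A_{ij}=\pm1/\Delta$ on its edges.
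- $\Phi$ is satisfiable, each clause has exactly $k$ distinct variables, and each variable occurs in at most $d$ clauses, where $d\ge1$.

**Theorem 3.1** (Main result). *Fix $B,\varepsilon>0$ and a sequence of pairs $(k,\Delta)$ with $k,\Delta\to\infty$ and $(\log k)/\Delta\to\rho\in[0,\infty]$. The following hold for all but finitely many pairs.*

*(a) There is $c>0$ such that, for infinitely many $n$, some instance satisfying Assumption 1 has the following properties. The graph is $\Delta$-regular, $A\ge0$, and $d\le e^{(\gamma_B(\rho)+\varepsilon)k}$. For some set $\mathcal K$,*
$$d_{\rm TV}\big(\Pr\nolimits_{\beta,S},\,\mathrm{Unif}(\mathcal K)\big)\le e^{-cn}\qquad\text{whenever }|\beta-B|\le c.$$

*(b) If $d\le e^{(\gamma_B(\rho)-\varepsilon)k}$, then for every instance satisfying Assumption 1, all $|\beta|\le B$ and all $t>0$, the MPLE satisfies*
$$\Pr\nolimits_{\beta,S}\big[|\hat\beta-\beta|>t\big]\le \frac C{t^2n}+2e^{-cn}.$$
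*Here $C,c>0$ depend only on $B,k,\Delta,d$.*

In (a), even $e^{cn/2}$ independent samples cannot distinguish two parameters in $(B-c,B)$. Theorem 1.1 follows by passing to subsequences, because $\gamma_B$ is continuous on the compact interval $[0,\infty]$.

### 3.1 Roadmap for Proving Theorem 3.1

For (a), it suffices to find a nonempty set $\mathcal K$ and a set $\mathcal Q$ with
$$\mathcal K\subseteq S\subseteq\mathcal K\cup\mathcal Q,\qquad H\text{ constant on }\mathcal K,\qquad \mu_B(\mathcal Q)\le e^{-2cn}\mu_B(\mathcal K).\tag{4}$$
Indeed, $|H|\le n/2$, so $\mu_\beta(\mathcal Q)\le e^{-cn}\mu_\beta(\mathcal K)$ for $|\beta-B|\le c$. Moreover, $\mu_\beta(\cdot\mid\mathcal K)$ is uniform.

For (b), Lemma 2.1 leaves us to bound $\Pr_{\beta,S}[X<bn/4]$. The next two subsections reduce these tasks to lemmas, which are proved in Appendices A and B.

### 3.2 Hiding the Temperature

The first lemma builds the switch. Let $1\le\ell,L\le k/2$, let $p\in(0,1]$ and $n\ge k^2$, and put
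$$t=\lfloor (k-1)/L\rfloor,\qquad g=\lceil2t/p\rceil.$$
Suppose that the variables carry two structures, which may overlap.

- **Blocks.** The variables are partitioned into blocks of size at most $\ell$. Each block has a *flag* variable and a nonempty set of *allowed* assignments, all of which set the flag to $+1$. Let $\mathcal K$ be the set of configurations that are allowed on every block.
- **Cells.** Some disjoint sets of variables, called cells, are divided into groups of $g$ cells. Each cell has a list of between $1$ and $R$ patterns of size $L$ on its variables. A cell is *active* if one of its patterns occurs. Let $\mathcal Q$ be the set of configurations in which every group has fewer than $t$ active cells.

**Lemma 3.2** (Switch). *Some $k$-SAT formula of degree at most $6k^22^{\ell+L}(9R/p)^{k/L}$ satisfies $\mathcal K\subseteq S\subseteq\mathcal K\cup\mathcal Q$.*

We apply this to a ring of cliques. Put $r=\Delta+1$ and take $N\ge2$ copies of $K_r$. Delete one edge from each copy and call its endpoints *ports*. Join the second port of each copy to the first port of the next, cyclically. The resulting graph $G_N$ is connected and $\Delta$-regular, with $n=Nr$. Give every edge weight $+1/\Delta$. We still call the copies cliques.

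**Lemma 3.3** (Hard instances). *In the setting of Theorem 3.1, suppose that either $m_*<M<1$ and $I(M)<\rho$, or $M=m_*$. For all but finitely many pairs, there is $c>0$ such that, for infinitely many $N$, some formula of degree at most $(e^{\varepsilon/2}/q(M))^k$ satisfies (4) on $G_N$.*

*Proof of Theorem 3.1(a).* If $\rho=0$, take $M=m_*$. Otherwise take $M$ slightly below the value in (2). By Lemma 2.2, we can ensure that $\log(1/q(M))\le\gamma_B(\rho)+\varepsilon/2$. Apply Lemma 3.3. ∎

### 3.3 Estimation below the Threshold

Throughout this subsection, Assumption 1 holds and $|\beta|\le B$. First, the Curie–Weiss rate function bounds the tails of local fields on every graph.

**Lemma 3.4** (Tails of local fields). *For $M\in(m_*,1)$ and every $i$, we have $\mu_\beta(|m_i|\ge M)\le2e^{-\Delta I(M)}$.*

For $M\in(m_*,1]$, define the penalized model by
$$\Pi(\sigma)=\frac B2\sum_i(|m_i(\sigma)|-M)_+,\qquad \nu(\sigma)\propto e^{\beta H(\sigma)-\Pi(\sigma)}.$$

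**Lemma 3.5** (Local lemma for the penalized model). *Let $M\in(m_*,1]$ and $q\in(q(M),1)$. There are $\eta\in(0,1)$ and $\Delta_0$, depending only on $B,M,q$, with the following property. If $\Delta\ge\Delta_0$ and $dq^k\le\eta/4$, then for every subformula $\Psi\subseteq\Phi$ and every pattern,*
$$\nu(\sigma_T=\tau\mid\sigma\models\Psi)\le q^{|T|}.$$
*Consequently, $\nu(S)\ge\exp(-2dq^kn)$.*

**Lemma 3.6** (From mass to flippability). *Put $c=b^2/(8k\Delta)$. If $\mu_\beta(S)\ge e^{-cn}$, then $\Pr_{\beta,S}[X<bn/4]\le2e^{-cn}$.*

The hypothesis of Lemma 3.6 is too demanding when $\Delta$ is exponentially large in $k$, so we treat large degrees separately.

**Lemma 3.7** (Large degrees). *Let $q\in(q(m_*),1)$. If $k\ge k_0(B,q)$, $\Delta\ge k^2$ and $dq^k\le k^{-2}$, then*
$$\Pr\nolimits_{\beta,S}[X<bn/4]\le\exp\Big(-\frac{bn}{4k(\Delta+kd)}\Big).$$

*Proof of Theorem 3.1(b).* If $\rho<\rho_c$, take $M<1$ slightly above the value in (2), so that $I(M)>\rho$. Otherwise take $M=1$, in which case $\Pi=0$. By Lemma 2.2, we can choose $M$ and $q\in(q(M),1)$ with $\log(1/q)\ge\gamma_B(\rho)-\varepsilon/2$. Then $dq^k\le e^{-\varepsilon k/2}$.

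Pairs with $\Delta\ge k^2$ are covered by Lemma 3.7. For the other pairs, Jensen's inequality gives
$$\mu_\beta(S)\ge\mathbb E_{\mu_\beta}[e^{-\Pi}\mathbf 1_S]=\nu(S)\,\mathbb E_{\mu_\beta}e^{-\Pi}\ge\nu(S)\exp(-\mathbb E_{\mu_\beta}\Pi).$$
By Lemmas 3.4 and 3.5,
$$-\frac1n\log\mu_\beta(S)\le2e^{-\varepsilon k/2}+Be^{-\Delta I(M)}\mathbf 1\{M<1\}=o\Big(\frac1{k\Delta}\Big).$$
The last step uses $\Delta<k^2$ for the first term and $I(M)>\rho$ for the second. So Lemma 3.6 applies. In both cases, Lemma 2.1 finishes the proof. ∎

## Conclusion and Future Work

We have found the exponential rate of the learnability threshold for every way in which $k$ and $\Delta$ can tend to infinity. Rings of cliques are extremal throughout, and the degree of the graph matters only through $(\log k)/\Delta$.

Our $o(1)$ term is not quantified, and we have not optimized the constant in the estimation rate. Two questions remain. (i) How wide is the transition around $\Delta=(\log k)/\rho_c$? (ii) How does the crossover change on graphs without small dense subgraphs, where our construction is unavailable?

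## References

- [Bes75] J. Besag. Statistical analysis of non-lattice data. *The Statistician* 24, 1975.
- [BM18] B. Bhattacharya, S. Mukherjee. Inference in Ising models. *Bernoulli* 24, 2018.
- [BR21] B. Bhattacharya, K. Ramanan. Parameter estimation for undirected graphical models with hard constraints. *IEEE Trans. Inform. Theory* 67, 2021.
- [Cha07] S. Chatterjee. Estimation in spin glasses: a first step. *Ann. Statist.* 35, 2007.
- [CP25] R. Chauhan, I. Panageas. Learning the inverse temperature of Ising models under hard constraints using one sample. arXiv:2509.20993.
- [CP26] R. Chauhan, I. Panageas. Efficient learning of truncated Boolean product distributions: influence to the rescue. arXiv:2607.22889.
- [DDDK21] Y. Dagan, C. Daskalakis, N. Dikkala, A. V. Kandiros. Learning Ising models from one or multiple samples. STOC 2021.
- [EL75] P. Erdős, L. Lovász. Problems and results on 3-chromatic hypergraphs and some related questions. In *Infinite and Finite Sets*, 1975.
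- [GGZ25] A. Galanis, L. A. Goldberg, X. Zhang. One-shot learning for k-SAT. arXiv:2502.07135, revised version.
- [Gin70] J. Ginibre. General formulation of Griffiths' inequalities. *Comm. Math. Phys.* 16, 1970.
- [GKK24] A. Galanis, A. Kalavasis, A. V. Kandiros. Learning hard-constrained models with one sample. SODA 2024.
- [JKR19] V. Jain, F. Koehler, A. Risteski. Mean-field approximation, convex hierarchies, and the optimality of correlation rounding: a unified perspective. STOC 2019.
- [KS68] D. Kelly, S. Sherman. General Griffiths' inequalities on correlations in Ising ferromagnets. *J. Math. Phys.* 9, 1968.
- [Mon08] A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.* 19, 2008.
- [PPZ99] R. Paturi, P. Pudlák, F. Zane. Satisfiability coding lemma. *Chicago J. Theoret. Comput. Sci.*, 1999.
- [Tho71] C. J. Thompson. Upper bounds for Ising model correlation functions. *Comm. Math. Phys.* 24, 1971.

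## A Omitted Proofs of Section 3.2

### A.1 Proof of Lemma 3.2

There are at least $n/\ell\ge2k$ blocks, which we index cyclically. Since $tL\ge k-L$, each group contains at least $gL\ge k$ variables. So there are no more groups than blocks, and we can give the groups distinct block indices. Impose two kinds of rules.

1. For each block $j$: if the flags of blocks $j-1,\dots,j-(k-\ell)$ are all $+1$, then block $j$ is allowed.
2. For each group $j$, each choice of $t$ of its cells and one listed pattern from each, and each $1\le i\le k-\ell$: if these $t$ patterns occur, then the flag of block $j+i$ is $+1$.

Configurations in $\mathcal K$ satisfy the conclusion of every rule. Conversely, suppose that $\sigma\notin\mathcal Q$ satisfies the rules. The rules of the second kind give $k-\ell$ consecutive positive flags. Those of the first kind then propagate around the cycle, so $\sigma\in\mathcal K$.

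Each rule involves at most $k$ variables, and its premise fixes at least $k-\ell-L$ of them. Since $g\le3t/p$, each variable is involved in at most
$$J=k+2k\binom gtR^t\le3k(9R/p)^{k/L}$$
rules. In particular, there are at most $nJ$ rules.

Enlarge the scope of the $j$-th rule to exactly $k$ variables, using variables among $j,\dots,j+k-1$ modulo $n$. Each variable now lies in at most $(k+1)J$ scopes. Replace each rule by one clause for each violating assignment of its scope. There are at most $2^{\ell+L}$ such assignments, which gives the degree bound. ∎

### A.2 Proof of Lemma 3.3

Asymptotic notation refers to the sequence $(k,\Delta)$ and is uniform in $N$. We take $N$ large and divisible as required.

A configuration of $K_r$ with average spin $x$ has energy $(r^2x^2-r)/(2\Delta)=rx^2/2+O(1)$. Rewiring the ports changes this by $O(1)$ per clique.

**Case 1: $m_*<M<1$ and $I(M)<\rho$.** Here $\rho>0$, so $r=O(\log k)$.

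*Cells.* The cells are the cliques. Put
$$y=y(M),\qquad \kappa=\frac{M-y}{1-y}\in(0,1),\qquad L=\lfloor\kappa r\rfloor,\qquad j=\Big\lceil\frac{1+M}2\,r\Big\rceil.$$
Let $p$ be the least conditional $\mu_B$-probability, given all spins outside a clique, that it has exactly $j$ positive spins. By Stirling's formula, $p=e^{-r(I(M)+o(1))}$. As $I(M)<\rho$, eventually $p\ge k^{-1+c_0}$ for some constant $c_0>0$.

A uniformly random $L$-subset of a clique lies in a given $j$-subset with probability $p_0=\binom{r-L}{j-L}/\binom rj$. Choose $R=\lceil r/p_0\rceil$ such subsets independently. The probability that some $j$-subset contains none of them is at most $2^re^{-r}<1$. Fix a successful choice, and list the all-plus patterns on these subsets.

Each clique is now active with conditional probability at least $p$. On $\mathcal Q$, fewer than $pN/2$ cliques are active. Stochastic domination and the Chernoff bound give
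$$\mu_B(\mathcal Q)\le e^{-pN/8}.$$

*Blocks.* A block consists of $v=\lfloor k/\log^2k\rfloor$ consecutive cliques, so $\ell=vr=o(k)$. In the Ising model on an isolated block, its two outer ports are both positive with probability at least $b^2$. Its energy takes at most $\Delta\ell$ values. So for some $E$, the event that both outer ports are positive and the energy equals $E$ has probability at least $b^2/(\Delta\ell)$.

Allow exactly these assignments, and let one outer port be the flag. On $\mathcal K$, the edges between blocks have their maximal weight, and $H$ is constant. Hence
$$\mu_B(\mathcal K)\ge\big(b^2/(\Delta\ell)\big)^{N/v}.$$
Since $pv/\log(\Delta\ell/b^2)\to\infty$, (4) holds with $c=p/(32r)$.

*Degree.* We have $M=\kappa+(1-\kappa)y$, and $s(x)+D(x\|y)$ is affine in $x$ by (3). Using $I(M)=D(M\|y)$, we get
$$\frac1r\log\frac{9R}p=s(M)-(1-\kappa)s(y)+D(M\|y)+o(1)=\kappa D(1\|y)+o(1).$$
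Lemma 3.2 therefore gives degree at most $q(M)^{-k}e^{o(k)}$.

**Case 2: $M=m_*$.** Write $q_*=q(m_*)$. Fix a constant $L$ with $(\log72)/L<\varepsilon/2$, and put $p=q_*^L/4$.

*Cells.* In each clique, take $\lfloor r/L\rfloor$ disjoint cells of size $L$. List the two constant patterns on each, so $R=2$. Call a clique *deficient* if less than a $p$-fraction of its cells are active.

We bound the weight of the deficient configurations of one clique with average spin $x$. If $(\frac{1+|x|}2)^L<2p$, then $x$ is bounded away from $\pm m_*$, so $F(x)$ is bounded away from $F(m_*)$.

Otherwise, consider independent spins of mean $x$. The cells are then independently active with probability at least $2p$, and each configuration with average $x$ has probability $e^{-rs(x)}$. By the Chernoff bound, at most $\exp(rs(x)-p\lfloor r/L\rfloor/4)$ of these configurations are deficient.

Summing over $x$, the deficient configurations have total weight at most $e^{r(F(m_*)-c_1+o(1))}$, where $c_1=c_1(B,L)>0$. All configurations of a clique together have weight $e^{r(F(m_*)+o(1))}$. On $\mathcal Q$, less than a $p/2$-fraction of all cells are active, so at least half the cliques are deficient. Summing over the at most $2^N$ choices of these cliques gives
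$$\sum_{\sigma\in\mathcal Q}e^{BH(\sigma)}\le e^{n(F(m_*)-c_1/2+o(1))}.$$

*Blocks.* Put $\ell=\lfloor\sqrt{\min\{k,\Delta\}}\rfloor$. In each clique, take $\lfloor(r-2)/\ell\rfloor$ blocks of size $\ell$ that avoid the ports, and choose a flag in each. Allow the assignments with exactly $\lceil q_*\ell\rceil$ positive spins, one of which is the flag. Make each of the remaining $o(r)$ vertices a singleton block that allows only $+1$.

On $\mathcal K$, all ports are positive and every clique has the same fixed average spin $m_*+o(1)$. So $H$ is constant on $\mathcal K$. Also $|\mathcal K|=e^{n(s(m_*)+o(1))}$, and therefore
$$\sum_{\sigma\in\mathcal K}e^{BH(\sigma)}=e^{n(F(m_*)+o(1))}.$$
This proves (4).

*Degree.* Lemma 3.2 gives degree at most $72^{k/L}q_*^{-k}e^{o(k)}$, as required. ∎

## B Omitted Proofs of Section 3.3

### B.1 Proof of Lemma 3.4

Let $T$ be the set of neighbors of $i$. Let $\langle\cdot\rangle_h$ refer to the ferromagnet on $G$ with couplings $B/\Delta$ and field $h\ge0$ on $T$.

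We first recall the proof of Thompson's bound. Let $\theta=\tanh(B/\Delta)$, and let a prime denote deletion of an edge $jl$. Then
$$\langle\sigma_j\rangle=\frac{\langle\sigma_j\rangle'+\theta\langle\sigma_l\rangle'}{1+\theta\langle\sigma_j\sigma_l\rangle'}.$$
Lemma 2.3 and the convexity of $\operatorname{artanh}$ on $[0,1)$ give
$$\operatorname{artanh}\langle\sigma_j\rangle\le\operatorname{artanh}\langle\sigma_j\rangle'+\operatorname{artanh}(\theta\langle\sigma_l\rangle')\le\operatorname{artanh}\langle\sigma_j\rangle'+\tfrac B\Delta\langle\sigma_l\rangle.$$
Delete the edges at $j$ one at a time, noting that magnetizations only decrease. We find that $x=\max_j\langle\sigma_j\rangle_h$ satisfies $\operatorname{artanh}x\le h+Bx$. Thus $x\le(I')^{-1}(h)$, where the inverse takes values in $[m_*,1)$.

Put $\lambda=I'(M)$. Expand $e^{\pm\lambda\sigma_j}=\cosh\lambda\pm\sigma_j\sinh\lambda$ and apply the last part of Lemma 2.3. This gives
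$$\log\mathbb E_{\mu_\beta}e^{\pm\lambda\Delta m_i}\le\log\big\langle e^{\lambda\sum_{j\in T}\sigma_j}\big\rangle_0=\int_0^\lambda\sum_{j\in T}\langle\sigma_j\rangle_h\,dh\le\Delta\int_0^\lambda (I')^{-1}(h)\,dh.$$
The last integral equals $\lambda M-I(M)$. Markov's inequality finishes the proof. ∎

### B.2 Two Deterministic Inequalities

Fix $M$ and $q$ as in Lemma 3.5.

**Lemma B.1.** *There are $m_*<a<w<M$ and $\delta\in(0,1)$ such that the function*
$$\Gamma(x)=F(\min\{x,a\})-F(x)+\tfrac B2(x-w)_+(x-M),\qquad x\in[0,1],$$
*satisfies $\Gamma(x)\ge2\delta(x-a)_+$ and $\Gamma(1)\ge\log(1/q)+2\delta$.*

*Proof.* Let $y=y(M)$. The quadratic $D(x\|y)-I(x)$ is positive at $m_*$, negative at $y$, and zero at $M$. Hence, for some $w_0\in(m_*,y)$,
$$D(x\|y)=I(x)+\tfrac B2(x-w_0)(x-M).$$
For $w\in(w_0,M)$, put $J(x)=I(x)+\frac B2(x-w)_+(x-M)$. On $(m_*,w]\cup[M,1]$ we have $J\ge I>0$. On $(w,M)$ we have $J(x)>D(x\|y)\ge0$.

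As $w\downarrow w_0$, $J(1)$ tends to $D(1\|y)>\log(1/q)$. Fix $w$ with $J(1)>\log(1/q)$. Choose $a\in(m_*,w)$ so close to $m_*$ that $I(a)$ is smaller than both $\min_{[w,1]}J$ and $J(1)-\log(1/q)$.

Now $\Gamma=0$ on $[0,a]$ and $\Gamma=J-I(a)$ on $[a,1]$. On $[a,w]$, convexity gives $\Gamma(x)\ge I'(a)(x-a)$, with $I'(a)>0$. On $[w,1]$, $\Gamma$ is bounded away from zero. Any sufficiently small $\delta$ works. ∎

For $W\subseteq[n]$, $\xi\in\{\pm1\}^{[n]\setminus W}$ and $i\in[n]$, define
$$g_i=\sum_{j\notin W}A_{ij}\xi_j,\qquad \alpha_i=\sum_{j\notin W}|A_{ij}|,\qquad \chi_i=(|g_i|-a\alpha_i)_+.$$
For $x\in[-1,1]^W$, let $\mathcal F(x)=\sum_{i\in W}s(x_i)+\beta H(x,\xi)$.

**Lemma B.2** (Clipping). *Let $u$ be obtained by clipping each coordinate of $x$ to $[-a,a]$. Then*
$$\mathcal F(x)-\frac B2\sum_{i\in W}(|m_i(x,\xi)|-M)_+\ \le\ \mathcal F(u)-\sum_{i\in W}\Big(\Gamma(|x_i|)-B\chi_i(|x_i|-a)_+\Big).$$

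*Proof.* Let $v$ be $x$ clipped to $[-w,w]$, and let $A_W$ be the principal submatrix of $A$ on $W$. Write $m_i=m_i(x,\xi)$. All sums below are over $W$. We have the identity
$$2H(x,\xi)-2H(u,\xi)=\sum_i(x_i-v_i)m_i+\Big[(v-u)^\top A_Wx+u^\top A_W(x-u)\Big]+\sum_ig_i(x_i+v_i-2u_i).$$
We bound the absolute values of its three terms.

The first is at most $\sum_i\big[M(|x_i|-w)_++(|m_i|-M)_+\big]$.

For the second, the numbers $|v_i-u_i|$, $|x_i|$, $|u_i|$ and $|x_i-u_i|$ are all nondecreasing functions of $|x_i|$. Two similarly ordered sequences satisfy $P_iQ_j+P_jQ_i\le P_iQ_i+P_jQ_j$. Row $i$ of $A_W$ has absolute sum at most $1-\alpha_i$. So the second term is at most $\sum_i(1-\alpha_i)(v_ix_i-u_i^2)$.

For the third, note that
$$|x_i+v_i-2u_i|\le2(|x_i|-a)_+,\qquad a|x_i+v_i-2u_i|\le v_ix_i-u_i^2.$$
The latter inequality is trivial if $|x_i|\le a$, and otherwise it reads $(|v_i|-a)(|x_i|-a)\ge0$. Since $|g_i|\le a\alpha_i+\chi_i$, the third term is at most $\sum_i\big[\alpha_i(v_ix_i-u_i^2)+2\chi_i(|x_i|-a)_+\big]$.

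Add the three bounds and use
$$M(|x_i|-w)_++v_ix_i=x_i^2-(|x_i|-w)_+(|x_i|-M).$$
Multiplying by $B/2\ge|\beta|/2$ and adding $\sum_i(s(x_i)-s(u_i))$ gives the claim. ∎

### B.3 Proof of Lemma 3.5

Take $a,w,\delta$ from Lemma B.1, and put
$$\zeta=\min\{\delta/B,\ (M-a)/2\},\qquad \eta=\delta\zeta/2<\delta.$$
A *test* is a product $f(\sigma)=\prod_{i\in W}f_i(\sigma_i)$ over some $W\subseteq[n]$, in which each factor is either

- a *pin*, $q^{-1}\mathbf 1\{\sigma_i=1\}$ or $q^{-1}\mathbf 1\{\sigma_i=-1\}$, or
- a *tilt*, $\exp(\delta\sigma_i-\delta a-\eta)$ or $\exp(-\delta\sigma_i-\delta a-\eta)$.

For $\Psi\subseteq\Phi$, let $Z(\Psi,f)=\sum_{\sigma\models\Psi}fe^{\beta H-\Pi}$ and $Z(\Psi)=Z(\Psi,1)$. We prove by induction on the number of clauses that
$$Z(\Psi,f)\le Z(\Psi)\quad\text{for every test }f.\tag{5}$$
Tests made of pins then give the bound on patterns. In particular, if (5) holds for a formula, adding one clause to it multiplies $Z$ by at least $1-q^k\ge e^{-2q^k}$. Since $\Phi$ has at most $dn$ clauses, this also gives the bound on $\nu(S)$.

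Assume (5) for all proper subformulas of $\Psi$. This assumption is vacuous when $\Psi$ is empty. Let $f$ maximize $Z(\Psi,f)$ over the finitely many tests, and let $W$ be its index set. Let $\pi$ be the probability measure proportional to $\mathbf 1\{\sigma\models\Psi\}fe^{\beta H-\Pi}$, and write $\xi$ for the spins outside $W$.

**Step 1: the spins outside $W$.** Fix $i\in[n]$. Multiply $f$ by tilts at the $\alpha_i\Delta$ neighbors $j\notin W$ of $i$, with signs $\operatorname{sgn}A_{ij}$, or with all these signs reversed. The product is again a test. Maximality of $f$ gives
$$\mathbb E_\pi\exp\big(\delta\Delta(\pm g_i-a\alpha_i)\big)\le e^{\eta\Delta}.$$
By Markov's inequality,
$$\pi(\chi_i>\zeta)\le2e^{-\eta\Delta}.\tag{6}$$

**Step 2: the mean-field approximation on $W$.** Let $\overline W$ consist of $W$ and its neighbors, so that $|\overline W|\le(\Delta+1)|W|$. Let $\Pi_W$ be the part of $\Pi$ indexed by $\overline W$. The rest of $\Pi$ depends only on $\xi$. For fixed $\xi$, define the unconstrained sum
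$$Z_f(\xi)=\sum_{\sigma_W}f\,e^{\beta H-\Pi_W}>0,$$
and define $Z_1(\xi)$ in the same way without $f$. Draw $\sigma_W$ in proportion to the summands of $Z_f(\xi)$. With $\operatorname{Ent}$ denoting Shannon entropy,
$$\log Z_f(\xi)=\operatorname{Ent}(\sigma_W)+\mathbb E[\log f+\beta H-\Pi_W].$$

Independently of $\sigma_W$, put each vertex of $W$ in a set $U$ with probability $\theta=\Delta^{-1/3}$, independently of the other vertices. Let $Y=(U,\sigma_U)$ and $x=\mathbb E[\sigma_W\mid Y]$. We bound the four terms in turn.

*Entropy.* The chain rule and subadditivity give $\operatorname{Ent}(\sigma_W)\le\theta|W|+\mathbb E\sum_{i\in W}s(x_i)$.

*Energy.* The estimate $\hat m_i=\theta^{-1}\sum_{j\in U}A_{ij}\sigma_j$ of $(A_W\sigma_W)_i$ is a function of $Y$. Its mean squared error is at most $1/(\theta\Delta)=\theta^2$. By Cauchy–Schwarz,
$$\big|\mathbb E[H(\sigma_W,\xi)-H(x,\xi)]\big|=\frac12\Big|\sum_{i\in W}\mathbb E\big[(\sigma_i-x_i)((A_W\sigma_W)_i-\hat m_i)\big]\Big|\le\theta|W|.$$

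*Penalty.* By convexity, $\mathbb E[\Pi_W\mid Y]\ge\frac B2\sum_{i\in W}(|m_i(x,\xi)|-M)_+$.

*Test.* For every $i\in W$, Lemma B.1 gives
$$\mathbb E[\log f_i\mid Y]\le\Gamma(|x_i|)-\delta(|x_i|-a)_+-\eta.$$
Indeed, for a pin we have $|x_i|=1$, and the left side is $\log(1/q)$. For a tilt, the left side is at most $\delta(|x_i|-a)_+-\eta$.

Combine these bounds with Lemma B.2 and the inequality
$$B\chi_i(|x_i|-a)_+\le\delta(|x_i|-a)_++B\mathbf 1\{\chi_i>\zeta\}.$$
With $u$ the clipping of $x$ to $[-a,a]$, we obtain
$$\log Z_f(\xi)\le\mathbb E\,\mathcal F(u)-\big(\eta-(1+B)\theta\big)|W|+B\sum_{i\in W}\mathbf 1\{\chi_i>\zeta\}.\tag{7}$$

**Step 3: removing the test.** Fix $u\in[-a,a]^W$ and consider independent spins on $W$ with means $u$. If $\chi_i\le\zeta$, then $|m_i(u,\xi)|\le a+\zeta\le M-\zeta$. By Hoeffding's inequality, $|m_i|$ then exceeds $M$ with probability at most $2e^{-\zeta^2\Delta/2}$. Each penalty term is at most $B/2$. The Gibbs variational principle therefore gives
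$$\log Z_1(\xi)\ge\mathcal F(u)-B\sum_{i\in\overline W}\big(\mathbf 1\{\chi_i>\zeta\}+e^{-\zeta^2\Delta/2}\big).\tag{8}$$
Average (7) and (8) over $\xi\sim\pi$ and use (6). For $\Delta\ge\Delta_0(B,M,q)$,
$$\mathbb E_\pi\log\frac{Z_1(\xi)}{Z_f(\xi)}\ge|W|\Big(\eta-(1+B)\theta-B(\Delta+1)\big(4e^{-\eta\Delta}+e^{-\zeta^2\Delta/2}\big)\Big)\ge\frac{\eta|W|}2.$$

**Step 4: restoring the clauses.** Let $\Psi'$ consist of the clauses of $\Psi$ that avoid $W$. The marginal law of $\xi$ satisfies
$$\pi(\xi)\le\mathbf 1\{\xi\models\Psi'\}\,e^{-(\Pi-\Pi_W)}\,\frac{Z_f(\xi)}{Z(\Psi,f)}.$$
By Jensen's inequality and Step 3,
$$e^{\eta|W|/2}\le\mathbb E_\pi\frac{Z_1(\xi)}{Z_f(\xi)}\le\frac{Z(\Psi')}{Z(\Psi,f)}.$$
At most $d|W|$ clauses were removed. Add them back one at a time. Each is added to a proper subformula of $\Psi$, so the induction hypothesis gives
$$Z(\Psi)\ge e^{-2dq^k|W|}Z(\Psi')\ge e^{-\eta|W|/2}Z(\Psi')\ge Z(\Psi,f).$$
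This proves (5). ∎

### B.4 Proof of Lemma 3.6

*Few spins are unflippable.* Fix an ordering of the variables and generate a configuration sequentially. If some clause containing the current variable has all its other literals already false, set the variable to satisfy the first such clause, and call the step *forced*. Otherwise draw the variable from $\mu_\beta$, conditionally on the earlier values.

Along a configuration $\sigma\in S$, every forced step agrees with $\sigma$. If there are $f$ forced steps, the procedure outputs $\sigma$ with probability at least $\mu_\beta(\sigma)(1-b)^{-f}\ge\mu_\beta(\sigma)e^{bf}$.

Let $V(\sigma)$ be the number of unflippable spins. Each of them is the only true literal of some clause, and it is forced if it comes last in that clause. So under a uniformly random ordering, $\mathbb Ef\ge V(\sigma)/k$. Averaging over orderings and applying Jensen's inequality gives
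$$\sum_{\sigma\in S}\mu_\beta(\sigma)e^{bV(\sigma)/k}\le1.$$
Hence $\mu_\beta(\sigma\in S,\ V\ge bn/4)\le e^{-b^2n/(4k)}$.

*Many local fields are nonzero.* Let $T_j$ be the set of vertices whose largest neighbor is $j$. These sets partition $[n]$, and $|T_j|\le\Delta$. Reveal $\sigma\sim\mu_\beta$ in increasing order.

For $i\in T_j$, the field $m_i$ is determined at step $j$, and at least one value of $\sigma_j$ makes it nonzero. So the number of nonzero fields in $T_j$ lies in $[0,|T_j|]$ and has conditional mean at least $b|T_j|$. Since $\sum_j|T_j|^2\le\Delta n$, the Azuma–Hoeffding inequality gives
$$\mu_\beta\big(\#\{i:m_i\ne0\}\le bn/2\big)\le e^{-b^2n/(2\Delta)}.$$

Outside these two events, every $\sigma\in S$ has $X\ge bn/4$. Each event has $\mu_\beta$-probability at most $e^{-2cn}$. Dividing by $\mu_\beta(S)$ proves the lemma. ∎

### B.5 Proof of Lemma 3.7

Flipping one spin changes $X$ by at most $\Delta+kd$. Put $z_0=1/(k(\Delta+kd))$ and fix $z\in[0,z_0]$. For $\Psi\subseteq\Phi$, let
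$$P_\Psi(\sigma)\propto\mathbf 1\{\sigma\models\Psi\}\,e^{\beta H(\sigma)-zX(\sigma)},$$
where $X$ is always defined by $\Phi$. Let $p(\Psi)$ be the largest $P_\Psi$-probability of a pattern of size $k$. We show by induction on the number of clauses that $p(\Psi)\le q^k$.

Let $\{\sigma_T=\tau\}$ attain $p(\Psi)$, and obtain $\Psi'$ by deleting the at most $kd$ clauses that meet $T$. If any are deleted, induction shows that they all hold with $P_{\Psi'}$-probability at least $1-kdq^k\ge\frac12$. So in either case,
$$p(\Psi)\le2P_{\Psi'}(\sigma_T=\tau).$$

Under $P_{\Psi'}$, the spins in $T$ are unconstrained. Given $\sigma$, the log-weight of replacing $\sigma_T$ by $\sigma'_T$ is $\beta\sum_{i\in T}\sigma_i'm_i(\sigma)$, up to an additive constant and an error of at most $2B+1$. This uses $k^2\le\Delta$ and $z\le z_0$. With $C=e^{4B+2}$, Hölder's inequality gives
$$P_{\Psi'}(\sigma_T=\tau)\le C\,\mathbb E_{\Psi'}\prod_{i\in T}\frac{1+\tanh(B|m_i|)}2\le C\max_i\mathbb E_{\Psi'}\Big(\frac{1+\tanh(B|m_i|)}2\Big)^k.$$

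Fix $q_1\in(q(m_*),q)$. Since $\tanh(Bx)<x$ for $x>m_*$, there is $\lambda<1$ such that
$$\frac{1+\tanh(Bx)}2\le\max\Big\{q_1,\ \lambda\,\frac{1+x}2\Big\}\qquad\text{for }x\in[0,1].$$

For either sign, $(1\pm m_i)/2$ is an average of $\Delta$ terms. There is one indicator $\mathbf 1\{\sigma_j=\pm\operatorname{sgn}A_{ij}\}$ for each neighbor $j$, and the remaining terms equal $\frac12$. A pattern of size $l\le k$ has probability at most $2^{k-l}p(\Psi')$. So a product of $k$ of these terms, with $k-v$ distinct indices, has expectation at most $2^vp(\Psi')$. For uniformly random indices, $\mathbb E\,2^v\le(1+k/\Delta)^k\le e$. Hence
$$\mathbb E_{\Psi'}\Big(\frac{1+|m_i|}2\Big)^k\le2e\,p(\Psi').$$
For $k\ge k_0(B,q)$, these bounds give
$$p(\Psi)\le2C\big(q_1^k+2e\lambda^kp(\Psi')\big)\le\tfrac12q^k+\tfrac12p(\Psi').$$
This yields $p(\Psi)\le q^k$, directly if $\Psi'=\Psi$ and by induction otherwise.

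An unflippable spin determines a pattern on one of its at most $d$ clauses. Therefore $P_\Phi(e_i=0)\le dq^k\le k^{-2}$ for every $i$.

Let $j$ be a neighbor of $i$. Given $\sigma_{-j}$ with $e_j=1$, both values of $\sigma_j$ have probability at least $be^{-1/k}$, and at least one of them makes $m_i\ne0$. For large $k$,
$$P_\Phi(e_i=1,\ m_i\ne0)\ge be^{-1/k}(1-k^{-2})-k^{-2}\ge b/2.$$
Thus $\frac{\partial}{\partial z}\log\mathbb E_{\beta,S}\,e^{-zX}\le-bn/2$ throughout $[0,z_0]$. Integrating and applying Markov's inequality gives
$$\Pr\nolimits_{\beta,S}[X<bn/4]\le e^{-z_0bn/4}.\qquad∎$$
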